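# Cancellation of regularization bias in penalized least squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a regularized least-squares estimator trained on $n$ samples can predict better than the same estimator trained on the whole population. Let $B$ be the prediction error of the latter, and let $V$ be the usual variance term. For every convex penalty and every square-integrable design, we show that the expected prediction error is at least $3B/4-V/(4B)$. The Lasso attains the positive part of this bound in the limit, for every value of $V/B^2$. Thus, without noise, the excess risk can fall to $9/16$ of its population value and no further. With noise, overfitting can cancel the entire bias exactly when $V\ge3B^2$. For strongly convex penalties, we also find the optimal lower bound, together with a dimension-free upper bound that has no logarithmic factor. As an application, we show that in the noiseless case one pass of proximal SGD matches the penalized estimator on every instance, up to a constant, once the modulus of convexity is of order $1/n$. Finally, we characterize the spectral filters whose bias cannot be cancelled. Gradient flow is not among them.

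**Keywords:** least-squares, Lasso, convex penalty, benign overfitting, stochastic gradient descent

## 1 Introduction

The error of a regularized estimator is usually pictured as a bias due to the penalty, to which a finite sample adds a variance. We examine whether sampling can instead remove the bias. Let $(x,y)$ be a square-integrable random pair in $\mathcal H\times\mathbb R$, where $\mathcal H$ is a real separable Hilbert space, and let $(x_i,y_i)_{i\ge1}$ be independent copies. Set
$$L(\theta)=\tfrac12E[(y-\langle x,\theta\rangle)^2],\qquad \hat L(\theta)=\frac1{2n}\sum_{i=1}^n(y_i-\langle x_i,\theta\rangle)^2 .$$
Given a convex penalty $h$, let $\hat\theta$ minimize $\hat L+h$ and let $\theta_h$ minimize $L+h$. How much better than $\theta_h$ can $\hat\theta$ be?

The question is suggested by Kahalé (2026). To compare ridge regression with SGD with initial regularization (SGDIR), he proves a Jensen-type operator inequality. It implies that the expected excess risk of ridge regression is at least a quarter of that of $\theta_h$, whatever the noise level. His argument uses the closed form of the ridge estimator, and the noise can only add to the risk because that estimator is linear in the responses.

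Neither property holds for the Lasso, the elastic net, or constrained least squares, and the available lower bounds are of a different kind. Bellec (2017, 2018) bounds the in-sample error of convex estimators from below. His general bound on the bias concerns a fixed design and a sufficiently strong signal. For a Gaussian design, and under conditions on the covariance and the tuning parameter, van de Geer (2018) shows that the error of the Lasso is close to that of its noiseless population version. We know of no earlier comparison of $\hat\theta$ with $\theta_h$ from below that covers arbitrary random designs and a non-quadratic penalty.

### 1.1 Contributions

Let $B^2$ be twice the excess risk of $\theta_h$, and let $V$ be the noise variance times the effective dimension, divided by $n$. Section 2 gives precise definitions.

1. We determine the smallest possible ratio between the expected excess risk of $\hat\theta$ and the excess risk of $\theta_h$. Over all convex penalties, it equals
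$$\left(\frac{3-V/B^2}{4}\right)_+^2,$$
and the Lasso is extremal (Theorems 1 and 2). We obtain the exact ratio for each modulus of strong convexity as well. In particular, the Lasso can be consistent at a penalty level at which the population Lasso is zero. This happens even with Gaussian data (Proposition 1).

2. For every penalty whose modulus of convexity is of order $1/n$ or larger, we show that the expected excess risk is $O(B^2+V)$ under a fourth-moment condition (Theorem 3). Without noise, it is therefore of order exactly $B^2$ on every instance.

3. In the same regime and without noise, we show that one pass of proximal SGD is within a constant factor of $\hat\theta$ on every instance (Theorem 4). Kahalé (2026, Proposition 2) compares SGDIR with ridge regression only, and loses up to a factor $\log^2n$.

4. We prove that a monotone spectral filter retains a fixed fraction of its population bias on all instances if and only if its residual decays at the same order as that of ridge regression (Theorem 5).

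### 1.2 Other related work

Hsu, Kakade and Zhang (2014) compare ridge regression with its population version, under a condition on $n$ that involves a logarithmic factor. Leave-one-out arguments avoid this factor (Zhang 2003, Mourtada and Rosasco 2022), but their bounds contain the value of the penalty in addition to the bias. Mourtada and Rosasco point out that this term is suboptimal for smooth targets. Theorem 3 uses their exchangeability argument and has no such term. Instance-based comparisons of linear methods are given by Zou et al. (2021), Wu et al. (2025) and Kim et al. (2026).

Our proof of the constant $3/4$ borrows the variational-inequality argument of Correa, Schulz and Stier-Moses (2008) for the price of anarchy. Our examples use many rarely active coordinates that absorb training residuals at almost no cost at test time, as in benign overfitting (Bartlett et al. 2020). For ridge regression, such coordinates act as an additional penalty (Kobak, Lomond and Sanchez 2020). We show that for the Lasso they can offset the penalty.

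Section 2 states our assumptions. Section 3 proves the lower and upper bounds, and Section 4 shows that the lower bound is optimal. Sections 5 and 6 treat SGD and spectral filters, and Section 7 concludes. The remaining proofs are in the appendix.

## 2 Notation and main assumptions

Let $\Sigma=E[x\otimes x]$ and $\hat\Sigma=n^{-1}\sum_{i\le n}x_i\otimes x_i$. For $M\succcurlyeq0$, write $\langle u,v\rangle_M=\langle u,Mv\rangle$ and $\|u\|_M^2=\langle u,u\rangle_M$.

The penalty $h:\mathcal H\to(-\infty,\infty]$ is deterministic, proper and lower semicontinuous, and $h-\lambda\|\cdot\|^2/2$ is convex for a given $\lambda\ge0$. If $\lambda>0$, then $\theta_h$ and $\hat\theta$ exist and are unique. If $\lambda=0$, we assume that minimizers exist and allow any measurable choice. Unless stated otherwise, we make the following assumption.

**Assumption A1.** There are $\theta^*\in\mathcal H$ and $\sigma\ge0$ such that $\xi:=y-\langle x,\theta^*\rangle$ satisfies $E[\xi|x]=0$ and $E[\xi^2|x]\le\sigma^2$.

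The excess risk of $\theta$ is then $\mathcal R(\theta)=\frac12\|\theta-\theta^*\|_\Sigma^2$. Set $G=\hat\Sigma+\lambda I$, and let $G^{-1}$ denote the pseudo-inverse when $\lambda=0$. Define
$$\mathcal E=\big(E\|\hat\theta-\theta^*\|_\Sigma^2\big)^{1/2},\qquad B=\|\theta_h-\theta^*\|_\Sigma,\qquad V=\frac{\sigma^2}nE\big[\mathrm{tr}(\hat\Sigma G^{-1})\big].$$
We always have $V\le\sigma^2\min(1,\dim\mathcal H/n)$. If $\lambda>0$, operator concavity also gives $V\le\sigma^2\mathrm{tr}[\Sigma(\Sigma+\lambda I)^{-1}]/n$.

Some of our results use a second assumption.

**Assumption A2.** We have $\lambda>0$ and $E[\|x\|^2x\otimes x]\preccurlyeq R^2\Sigma$ for some $R>0$.

The moment condition holds when $\|x\|\le R$, and it implies $\Sigma\preccurlyeq R^2I$. Under A2 we set $\kappa=R^2/(\lambda n)$. When A2 is not assumed, we set $\kappa=\infty$.

## 3 Bounding the expected excess risk

Throughout this section, let
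$$\delta=\theta^*-\theta_h,\qquad d=\hat\theta-\theta_h,\qquad\Delta=(\hat\Sigma-\Sigma)\delta,\qquad\zeta=\frac1n\sum_{i=1}^n\xi_ix_i .$$

**Lemma 1.** *We have*
$$\|d\|_G^2\le\langle\Delta+\zeta,d\rangle. \tag{1}$$
*If $z$ is a function of $x_1,\dots,x_n$ and $t\in\mathbb R$, then*
$$E\|z+t\zeta\|_{G^{-1}}^2\le E\|z\|_{G^{-1}}^2+t^2V. \tag{2}$$
*Under A2, $E\|\Delta\|^2\le\lambda\kappa B^2$.*

*Proof.* The optimality conditions are $\Sigma\delta\in\partial h(\theta_h)$ and $\hat\Sigma(\delta-d)+\zeta\in\partial h(\hat\theta)$. The inner product of $d$ with the second subgradient minus the first is at least $\lambda\|d\|^2$, which is (1). Given $x_1,\dots,x_n$, the vector $\zeta$ is centered and has covariance at most $\sigma^2\hat\Sigma/n$. This gives (2). Finally, $\Delta$ is an average of independent centered vectors, so $E\|\Delta\|^2\le n^{-1}E[\|x\|^2\langle x,\delta\rangle^2]\le R^2B^2/n$. ∎

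### 3.1 Lower bound

For $\nu\ge0$ and $0<\kappa<\infty$, define
$$a(\kappa,\nu)=\frac{\sqrt{(1+\kappa)(\kappa+\nu)}-\kappa}2,\qquad a(\infty,\nu)=\frac{1+\nu}4 .$$
The second quantity is the limit of the first as $\kappa\to\infty$, and is an upper bound on it. Moreover, $a(\kappa,\nu)<1$ if and only if $\nu<3+1/(1+\kappa)$.

**Theorem 1.** *Suppose that $B>0$. For every convex penalty,*
$$\mathcal E\ge E\|\hat\theta-\theta^*\|_\Sigma\ge\frac34B-\frac V{4B}. \tag{3}$$
*Under A2, the right-hand side can be replaced by $\big(1-a(\kappa,V/B^2)\big)B$.*

*Proof.* As $\theta^*-\hat\theta=\delta-d$, the Cauchy–Schwarz inequality gives
$$B\|\hat\theta-\theta^*\|_\Sigma\ge B^2-\langle\Sigma\delta,d\rangle. \tag{4}$$
The vector $\hat\Sigma\delta+\zeta$ lies in the range of $\hat\Sigma$. Hence, by (1),
$$\langle\Sigma\delta,d\rangle\le\langle\hat\Sigma\delta+\zeta,d\rangle-\|d\|_G^2\le\tfrac14\|\hat\Sigma\delta+\zeta\|_{G^{-1}}^2 .$$
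Since $\|\hat\Sigma\delta\|_{G^{-1}}\le\|\delta\|_{\hat\Sigma}$, it follows from (2) that the last term has expectation at most $(B^2+V)/4$. Together with (4), this proves (3).

Now assume A2 and let $t>0$. Using (1) multiplied by $t$, we obtain
$$\langle\Sigma\delta,d\rangle\le\langle\Sigma\delta+t\Delta+t\zeta,d\rangle-t\|d\|_G^2\le\frac1{4t}\|\hat\Sigma\delta+(t-1)\Delta+t\zeta\|_{G^{-1}}^2. \tag{5}$$
For $v,z\in\mathcal H$, Cauchy–Schwarz gives $\langle\hat\Sigma\delta+v,z\rangle\le(\|\delta\|_{\hat\Sigma}^2+\|v\|^2/\lambda)^{1/2}\|z\|_G$. Thus $\|\hat\Sigma\delta+v\|_{G^{-1}}^2\le\|\delta\|_{\hat\Sigma}^2+\|v\|^2/\lambda$. By Lemma 1, the right-hand side of (5) has expectation at most
$$\frac{B^2+\kappa(t-1)^2B^2+t^2V}{4t}=\frac{(1+\kappa)B^2}{4t}+\frac{t(\kappa B^2+V)}4-\frac{\kappa B^2}2 .$$
The minimum over $t$ is $a(\kappa,V/B^2)B^2$, and (4) completes the proof. ∎

### 3.2 Upper bound

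We first describe how the bias varies with the strength of the penalty.

**Lemma 2.** *Let $0<s<s'$, and let $\theta^*-\delta_s$ and $\theta^*-\delta_{s'}$ minimize $sL+h$ and $s'L+h$. Then*
$$\|\delta_{s'}\|_\Sigma\le\|\delta_s\|_\Sigma\le(s'/s)\|\delta_{s'}\|_\Sigma .$$

*Proof.* The vectors $s\Sigma\delta_s$ and $s'\Sigma\delta_{s'}$ are subgradients of $h$ at the two minimizers. By monotonicity and Cauchy–Schwarz,
$$0\le\langle s'\delta_{s'}-s\delta_s,\delta_s-\delta_{s'}\rangle_\Sigma\le\big(\|\delta_s\|_\Sigma-\|\delta_{s'}\|_\Sigma\big)\big(s'\|\delta_{s'}\|_\Sigma-s\|\delta_s\|_\Sigma\big).$$
If either factor were negative, the other would be positive. Hence both are nonnegative. ∎

**Theorem 3.** *Under A2,*
$$\mathcal E\le(1+\kappa)\big((1+\sqrt\kappa)B+2\sqrt V\big).$$

*Proof.* By (1), $\|d\|_G\le\|\Delta+\zeta\|_{G^{-1}}$, so Lemma 1 gives $E\|d\|_G^2\le\kappa B^2+V$. In particular, $\mathcal E$ is finite. By Minkowski's inequality,
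$$\big(E\|\hat\theta-\theta^*\|_{\hat\Sigma}^2\big)^{1/2}\le(1+\sqrt\kappa)B+\sqrt V. \tag{6}$$

Let $\hat\theta'$ be the estimator computed from $n+1$ samples with penalty $nh/(n+1)$, and let $\kappa',B',V'$ be the associated parameters. Then $\kappa'=\kappa$, and $B'\le B$ by Lemma 2. Set $k=\|x_{n+1}\|_{G^{-1}}^2/n$ and $G_+=nG+x_{n+1}\otimes x_{n+1}$. By exchangeability, $V'=\sigma^2E\|x_i\|_{G_+^{-1}}^2$ for each $i\le n+1$. Taking $i=1$ shows that $V'\le V$. Taking $i=n+1$ and using the Sherman–Morrison formula shows that $V'=\sigma^2E[k/(1+k)]$.

Let $f=\langle x_{n+1},\theta^*-\hat\theta\rangle$ and $f'=\langle x_{n+1},\theta^*-\hat\theta'\rangle$. The function $\hat L+h$ is $1$-strongly convex for $\|\cdot\|_G$. It has subgradient $0$ at $\hat\theta$ and $(f'+\xi_{n+1})x_{n+1}/n$ at $\hat\theta'$. Hence $|f-f'|\le k|f'+\xi_{n+1}|$, and so
$$\frac{|f|}{1+k}\le|f'|+\frac k{1+k}|\xi_{n+1}|.$$
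By exchangeability and (6) applied to $\hat\theta'$, the $L^2$ norm of $f'$ is at most $(1+\sqrt\kappa)B+\sqrt V$. The $L^2$ norm of the last term is at most $\sqrt{V'}\le\sqrt V$.

Finally, $E[f^2]=\mathcal E^2$. Since $k\le\|x_{n+1}\|^2/(\lambda n)$ and $x_{n+1}$ is independent of $\hat\theta$, A2 gives $E[kf^2]\le\kappa\mathcal E^2$. Jensen's inequality for the measure with density proportional to $f^2$ then yields $E[f^2(1+k)^{-2}]\ge\mathcal E^2(1+\kappa)^{-2}$. ∎

**Corollary 1.** *If A2 holds and $\lambda\ge R^2/n$, then*
$$\tfrac34B-\tfrac12\sqrt V\le\mathcal E\le4B+4\sqrt V .$$

*Proof.* The upper bound is Theorem 3 with $\kappa\le1$. The lower bound follows from (3) if $V<4B^2$, and is trivial otherwise. ∎

## 4 Optimality of the lower bound

### 4.1 Extremal problems

We now show that Theorem 1 cannot be improved for any value of the parameters. In the Lasso version of our construction, each feature is the sum of the signal and a rare spike. The estimator selects features in order to fit training residuals with their spikes, and recovers the signal as a by-product. At the population level the spikes are useless, and nothing is selected.

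**Theorem 2.** *Let $0<\kappa\le\infty$ and $\nu\ge0$. There are finite-dimensional problems, indexed by $n$, such that $\theta_h=0$, $B=1$, $V\to\nu$ and*
$$\mathcal E\to\big(1-a(\kappa,\nu)\big)_+ .$$
*The noise is bounded and independent of $x$, with variance $\sigma^2$. If $\kappa=\infty$, then $h=\|\cdot\|_1$. If $\kappa<\infty$, then $h$ is the sum of $\|\cdot\|^2/2$ and a norm, and $\|x\|^2=\kappa n$.*

*Proof.* **Parameters.** With the convention $1/\infty=0$, set
$$\epsilon=(1+1/\kappa)^{-1},\qquad\sigma^2=\nu/\epsilon,\qquad Y=\sqrt{1+\sigma^2}.$$
The number $a=a(\kappa,\nu)$ satisfies $a+a^2/\kappa=Y^2/4$. Let $u_0=\min(a,1)$. There is therefore $s\in(0,1/2]$ with
$$s(1-s)Y^2=u_0+u_0^2/\kappa. \tag{7}$$
Set $\pi=(1-\epsilon)u_0+\epsilon(1-s)\in(0,1)$ and $C=sY/\pi$.

**Construction.** Let $n\ge2$ and $p=n^3$. Let $y$, $\eta$ and $J$ be independent, where $y\in\{-Y,Y\}$ has mean $1$, $\eta$ is a uniform sign, and $J$ is uniform on $\{1,\dots,p\}$. In both cases below, the prediction has the form $u+\eta w_J$ with $(u,w)\in\mathbb R\times\mathbb R^p$. Let
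$$N(u,w)=\max\big(|u|,\ C\|w\|_1/n\big).$$

If $\kappa<\infty$, take $x=(\alpha,\eta\beta e_J)$, where $\alpha^2=\kappa\sqrt n$ and $\beta^2=\kappa(n-\sqrt n)$. For $\theta=(u/\alpha,w/\beta)$, let $h(\theta)=\|\theta\|^2/2+N(u,w)$, with $\lambda=1$.

If $\kappa=\infty$, take $x=(\mathbf 1+\eta ne_J/C,\ \mathbf 1-\eta ne_J/C)\in\mathbb R^{2p}$ and $h=\|\cdot\|_1$. For $\theta=(b,b')$ we have $u=\sum_j(b_j+b_j')$ and $w=n(b-b')/C$. As $|b_j|+|b_j'|=\max(|b_j+b_j'|,|b_j-b_j'|)$, the minimum of $\|\theta\|_1$ given $(u,w)$ is $N(u,w)$.

In both cases, A1 holds with $\theta^*$ corresponding to $(u,w)=(1,0)$, and
$$\|\theta-\theta^*\|_\Sigma^2=(1-u)^2+\|w\|^2/p. \tag{8}$$
Since $(1-u)^2/2+|u|\ge1/2$, with equality only at $u=0$, we get $\theta_h=0$ and $B=1$.

With probability at least $1-1/n$, the indices $J_1,\dots,J_n$ are distinct. On this event, $\hat\Sigma$ has rank $n$. If $\kappa<\infty$, then $n-1$ of its eigenvalues equal $\beta^2/n\to\kappa$. Hence $V\to\epsilon\sigma^2=\nu$ in both cases.

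**Reduction.** Let $(\hat u,\hat w)$ correspond to $\hat\theta$. Comparing with $\theta=0$ shows that $N(\hat u,\hat w)\le Y^2/2$ for every sample. Thus $\hat u$ is bounded and $\|\hat w\|^2/p=O(1/n)$. By (8), it suffices to prove that $\hat u\to u_0$ in probability.

Suppose that the $J_i$ are distinct. Setting the unsampled coordinates of $w$ to zero does not increase the empirical objective. By convexity, neither does averaging the values $\eta_iw_{J_i}$ over samples with the same response. Both operations preserve $u$. Therefore $\hat u$ is the first coordinate of a minimizer of a convex function of $(u,\omega)$, where $\omega$ is a function on the support of $y$. This convex function has at most three variables. By the law of large numbers, it converges locally uniformly, in probability, to
$$F(u,\omega)=\tfrac12E[(y-u-\omega(y))^2]+\frac1{2\kappa}E[\omega(y)^2]+\max\big(|u|,\ CE|\omega(y)|\big).$$
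It remains to show that $F$ has a unique minimizer, with first coordinate $u_0$.

**Minimization of $F$.** Let $\omega_0(y)=\epsilon((1-s)y-u_0)$. By (7), $(1-s)Y\ge\sqrt{u_0}\ge u_0$, so $|\omega_0(y)|=y\,\omega_0(y)/Y$. Using (7) again and $\epsilon/\kappa=1-\epsilon$,
$$CE|\omega_0(y)|=\frac{s\epsilon}\pi\big((1-s)Y^2-u_0\big)=u_0 .$$
The two arguments of the maximum are thus equal at $(u_0,\omega_0)$. Consequently, $(1-\pi,\ \pi Cy/Y)=(1-\pi,\ sy)$ is a subgradient of the maximum there, for the inner product of $\mathbb R\times L^2$. The negative gradient of the smooth part of $F$ is
$$\big(1-u_0-E[\omega_0(y)],\ \ y-u_0-\omega_0(y)/\epsilon\big)=(1-\pi,\ sy).$$
Hence $(u_0,\omega_0)$ minimizes $F$.

If $\kappa<\infty$, then $F$ is strictly convex. If $\kappa=\infty$, all minimizers have the same fitted values $u+\omega(y)=(1-s)y$, and so the same penalty $u_0$. Thus $u\le u_0$ and $CE|(1-s)y-u|\le u_0$. Since $\Pr[y=Y]>1/2$, the function $u\mapsto CE|(1-s)y-u|$ is strictly decreasing for $u\le(1-s)Y$. It equals $u_0$ at $u_0$, which forces $u=u_0$. ∎

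By Theorems 1 and 2, there are problems with $V/B^2\to\nu$ and $\mathcal E/B\to0$ if and only if
$$\nu\ge3+\frac1{1+\kappa}.$$
When $\nu=0$ and $\kappa=\infty$, the response is constant and the reduced objective equals $F$. Letting $p\to\infty$ then shows that the noiseless inequality $E[\mathcal R(\hat\theta)]\ge\frac9{16}\mathcal R(\theta_h)$ is optimal for the Lasso at each fixed $n$.

### 4.2 Gaussian data and other losses

Complete cancellation does not require sparse features. It also occurs with equicorrelated Gaussian ones.

**Proposition 1.** *Let $g,g',z_1,\dots,z_p$ be independent standard Gaussian variables. Let $y=g+2g'$, and let $x$ have coordinates $g+\tau z_j$, where $\tau^2=n/(2\log p)$. Take $h=\|\cdot\|_1$. Then $\theta_h=0$ and, as $p\to\infty$ and then $n\to\infty$, we have $B\to1$ and $\mathcal E\to0$.*

The noiseless bound extends beyond the squared loss. The next result does not use A1.

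**Proposition 2.** *Let $q>1$, suppose that $\|x\|$ and $y$ have finite $q$-th moments, and define $L$ and $\hat L$ with the loss $|r|^q/q$. Set $\beta_q=(q-1)^{q-1}/q^q$. Then, for every convex penalty,*
$$E[L(\hat\theta)]\ge(1-\beta_q)^qL(\theta_h).$$
*The constant is optimal for $h=\|\cdot\|_1$.*

*Proof.* Let $\rho$ and $r$ be the residuals of $\theta_h$ and $\hat\theta$, viewed as functions of $(x,y)$, and let $\psi(b)=|b|^{q-1}\mathrm{sign}(b)$. Since $\max_b\psi(b)(1-b)=\beta_q$, the monotonicity of $\partial h$ gives, for every sample,
$$E_{x,y}[\psi(\rho)(\rho-r)]\le\frac1n\sum_i\psi(r_i)(\rho_i-r_i)\le\frac{\beta_q}n\sum_i|\rho_i|^q .$$
By Hölder's inequality, the left-hand side is at least $\|\rho\|_{L^q}^q-\|\rho\|_{L^q}^{q-1}\|r\|_{L^q}$. Taking expectations and applying Jensen's inequality proves the bound.

For optimality, use the Lasso construction of Theorem 2 with $y=1$, $n=1$ and $C=\beta_q/(1/q-\beta_q)$. Again $\theta_h=0$. The cheapest way to obtain a fitted value $t\ge0$ has $u=Ct/(1+C)=q\beta_qt$, at penalty $u$. The minimum of $|1-t|^q/q+q\beta_q|t|$ is attained at $t=1/q$. Hence $\hat u=\beta_q$, and $L(\hat\theta)/L(0)\to(1-\beta_q)^q$ as $p\to\infty$. ∎

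## 5 Comparison with SGD

By Theorem 1, any algorithm whose excess risk is $O(B^2)$ competes with $\hat\theta$ in the noiseless case. We give such an algorithm that makes a single pass. Like SGDIR, it concentrates the regularization on the early steps. It does so by following the regularization path, an idea used for ridge penalties by Tarrès and Yao (2014).

Let $\mathrm{prox}_f(z)$ be the minimizer of $f+\|\cdot-z\|^2/2$. Set $\gamma=1/(2R^2)$ and $\theta_0=\arg\min h$, and define
$$\theta_t=\mathrm{prox}_{2h/(\lambda t)}\Big(\theta_{t-1}+\gamma\big(y_t-\langle x_t,\theta_{t-1}\rangle\big)x_t\Big),\qquad\bar\theta=\frac{\sum_{t=1}^nt^2\theta_{t-1}}{\sum_{t=1}^nt^2}.$$

**Theorem 4.** *Suppose that A2 holds and $\sigma=0$. Then*
$$E[\mathcal R(\bar\theta)]\le15\,\mathcal R(\theta_{4\kappa h})\le27\max(1,16\kappa^2)\,E[\mathcal R(\hat\theta)].$$

The algorithm depends on the penalty only through $h/\lambda$. A single run therefore comes within a factor $27$ of the penalized estimator for all multiples of $h$ whose modulus is at least $4R^2/n$.

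## 6 Spectral filters

Regularization can also come from an algorithm rather than a penalty. Let $g:[0,\infty)\to(0,\infty)$ be continuous, and suppose that the residual $\phi(s)=1-sg(s)$ is nonnegative and nonincreasing. In the noiseless case, the estimator $g(\hat\Sigma)n^{-1}\sum_iy_ix_i$ has error $\phi(\hat\Sigma)\theta^*$, and its population version has error $\phi(\Sigma)\theta^*$.

We fix the regularization parameter to $1$ by rescaling $x$. Ridge regression, $k$-fold iterated ridge regression and gradient flow then have residuals $(1+s)^{-1}$, $(1+s)^{-k}$ and $e^{-s}$. Define
$$c(\phi,\kappa)=\inf\frac{E\|\phi(\hat\Sigma)\theta^*\|_\Sigma^2}{\|\phi(\Sigma)\theta^*\|_\Sigma^2},$$
where the infimum is over all $n$ and all problems with $\|x\|^2\le\kappa n$ and a positive denominator.

**Theorem 5.** *We have $c(\phi,\infty)>0$ if and only if*
$$0<\liminf_{s\to\infty}s\phi(s)\le\limsup_{s\to\infty}s\phi(s)<\infty. \tag{9}$$
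*If the lower limit is zero, then $c(\phi,\kappa)=0$ for every $\kappa>0$.*

Thus gradient flow on a noiseless sample can beat gradient flow on the population by an arbitrary factor. This remains true when the stopping time is an arbitrarily small multiple of $n/R^2$. By Theorem 1, no convex penalty has this property.

## 7 Conclusion

We have determined how much of the bias of a convex penalty a finite sample can remove. Without noise, at least $9/16$ of the excess risk remains. With noise, all of it can disappear once the variance term reaches three times the squared bias. For strongly convex penalties the threshold is $3+1/(1+\kappa)$, and for gradient flow no noise is needed.

Three questions remain open. Our extremal problems have many more features than samples, and the best constant for a prescribed number of features is unknown. We do not claim that the dependence on $\kappa$ in Theorem 3 is optimal. Finally, Theorem 4 covers only noiseless data, and we do not know whether proximal SGD achieves the order $B^2+V$ under A1 and A2.

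## Appendix A. Proof of Proposition 1

Assumption A1 holds by joint normality. As $E[yx]=\mathbf 1$ and $\Sigma=\mathbf 1\mathbf 1^T+\tau^2I$, we have $\theta_h=0$ and $B^2=p/(p+\tau^2)\to1$.

Let $\mathbf y,\mathbf g,\mathbf z_j\in\mathbb R^n$ collect the sampled values. For $\theta\in\mathbb R^p$, set $u=\sum_j\theta_j$ and $w=\sum_j\theta_j\mathbf z_j/\sqrt{2\log p}$. Then
$$2\hat L(\theta)=\big\|(\mathbf y-u\mathbf g)/\sqrt n-w\big\|^2,\qquad2\mathcal R(\theta)\le2L(\theta)-4=(1-u)^2+\tau^2\|\theta\|^2 .$$
For $p>n$, the minimum of $\|\theta\|_1$ given $(u,w)$ is almost surely a norm on $\mathbb R^{n+1}$. Its dual norm at $(s,v)$ is $\max_j|s+\langle v,\mathbf z_j\rangle/\sqrt{2\log p}|$. By the standard asymptotics of Gaussian maxima, this tends almost surely to $|s|+\|v\|$ for all rational $(s,v)$, and hence locally uniformly. The norm itself therefore converges locally uniformly to $\max(|u|,\|w\|)$.

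Minimizing over $\|w\|\le t$, we see that every limit point of $\hat u$ as $p\to\infty$ is the first coordinate of a minimizer of the convex function
$$\tfrac12\big(\|\mathbf y-u\mathbf g\|/\sqrt n-t\big)_+^2+\max(|u|,t),\qquad t\ge0 .$$
As $n\to\infty$, this function converges locally uniformly to
$$\tfrac12\Big(\sqrt{(1-u)^2+4}-t\Big)_+^2+\max(|u|,t)\ \ge\ \tfrac12(2-t)_+^2+t\ \ge\ \tfrac32 .$$
Equality holds throughout if and only if $u=t=1$. Hence $\hat u\to1$ in probability.

Finally, $|\hat u|$ and $\|\hat\theta\|$ are at most $\|\hat\theta\|_1\le\hat L(0)$, whose fourth moment is bounded uniformly in $n$ and $p$. Since $\tau\to0$, uniform integrability gives $\mathcal E\to0$. ∎

## Appendix B. Proof of Theorem 4

For $t\ge0$, let $v_t$ minimize $\gamma tL/2+h/\lambda$. Thus $v_0=\theta_0$ and $v_n=\theta_{4\kappa h}$. Set $\delta_t=\theta^*-v_t$ and $B_t=\|\delta_t\|_\Sigma$. The vector $\gamma t\Sigma\delta_t/2$ is a subgradient at $v_t$ of the $1$-strongly convex function $h/\lambda$.

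We first bound the increment $e=v_t-v_{t-1}$. By strong monotonicity,
$$\|e\|^2\le\frac\gamma2\langle t\delta_t-(t-1)\delta_{t-1},e\rangle_\Sigma\le\frac\gamma2\big(B_t\|e\|_\Sigma-(t-1)\|e\|_\Sigma^2\big).$$
For $t\ge2$, this is at most $\gamma B_t^2/(8(t-1))$. For $t=1$, the inequality $\|e\|_\Sigma\le R\|e\|$ gives $\|e\|^2\le\gamma B_1^2/8$. In both cases,
$$\|v_t-v_{t-1}\|^2\le\frac{\gamma B_t^2}{4t}. \tag{10}$$

Let $d_t=\theta_{t-1}-v_t$ and $D_t=E\|\theta_t-v_t\|^2$. We have $v_t=\mathrm{prox}_{2h/(\lambda t)}(v_t+\gamma\Sigma\delta_t)$, and this proximal map is $(1+2/t)^{-1}$-Lipschitz. Since $x_t$ is independent of $d_t$, A2 gives
$$\begin{aligned}(1+2/t)^2D_t&\le E\big\|d_t-\gamma(x_t\otimes x_t)d_t+\gamma(x_t\otimes x_t-\Sigma)\delta_t\big\|^2\\&\le E\|d_t\|^2-2\gamma E\|d_t\|_\Sigma^2+2\gamma^2R^2\big(E\|d_t\|_\Sigma^2+B_t^2\big)\\&=E\|d_t\|^2-\gamma E\|d_t\|_\Sigma^2+\gamma B_t^2 .\end{aligned}$$
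By Young's inequality and (10),
$$E\|d_t\|^2\le(1+2/t)D_{t-1}+(1+t/2)\|v_t-v_{t-1}\|^2\le(1+2/t)D_{t-1}+\gamma B_t^2/2 .$$
Multiplying by $t^2$ and using $t(t+2)\le(t+1)^2$, we obtain
$$(t+2)^2D_t\le(t+1)^2D_{t-1}+\gamma t^2\big(\tfrac32B_t^2-E\|d_t\|_\Sigma^2\big).$$
As $D_0=0$, summing shows that $\sum_{t\le n}t^2E\|d_t\|_\Sigma^2\le\frac32\sum_{t\le n}t^2B_t^2$. Moreover, $tB_t\le nB_n$ by Lemma 2. Hence
$$\sum_{t=1}^nt^2E\|\theta_{t-1}-\theta^*\|_\Sigma^2\le2\sum_{t=1}^nt^2\big(E\|d_t\|_\Sigma^2+B_t^2\big)\le5n^3B_n^2 .$$
The first inequality of the theorem follows from convexity and $\sum_{t\le n}t^2\ge n^3/3$. For the second, Lemma 2 gives $B_n\le\max(1,4\kappa)B$, and Theorem 1 gives $B^2\le16\mathcal E^2/9$. ∎

## Appendix C. Proof of Theorem 5

We first reduce the construction of examples to a calculation with $2\times2$ matrices.

**Lemma 3.** *Let $S,Q\succcurlyeq0$ be $2\times2$ matrices with $\|Q\|<\kappa$, and let $T=I-Sg(S+Q)$. Then $c(\phi,\kappa)\|\phi(S)b\|^2\le\|Tb\|^2$ for all $b\in\mathbb R^2$.*

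*Proof.* By continuity, we may assume that $S$ is invertible. Let $f_1,f_2$ be an orthonormal eigenbasis of $Q$, with eigenvalues $q_1,q_2$. Let $K$, $\eta$ and $J$ be independent and uniform on $\{1,2\}$, $\{\pm1\}$ and $\{1,\dots,n^3\}$, respectively. Set
$$x=\big(\sqrt2S^{1/2}f_K,\ \eta\sqrt{nq_K}\,e_J\big),\qquad\theta^*=(S^{-1/2}b,\ 0).$$
For large $n$, we have $\|x\|^2\le\kappa n$. The covariance is block diagonal, with blocks $S$ and $\mathrm{tr}(Q)I/(2n^2)$. Thus $\|\phi(\Sigma)\theta^*\|_\Sigma=\|\phi(S)b\|$.

With probability tending to $1$, the $J_i$ are distinct and both counts $n_k=|\{i:K_i=k\}|$ are positive. On this event, let $X$ be the matrix with rows $x_i^T/\sqrt n$. Define an isometry $U:\mathbb R^2\to\mathbb R^n$ and a matrix $D$ by
$$Uf_k=n_k^{-1/2}(\mathbf 1\{K_i=k\})_{i\le n},\qquad Df_k=\sqrt{2n_k/n}\,f_k .$$
The first block of $X$ is $UDS^{1/2}$, and the Gram matrix of the rows of its second block is $\mathrm{diag}(q_{K_i})$. Hence $XX^TU=U(DSD+Q)$ and $X\theta^*=UDb$. The first block of the estimator $X^Tg(XX^T)X\theta^*$ is therefore
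$$S^{1/2}D\,g(DSD+Q)\,Db,$$
which tends in probability to $S^{1/2}g(S+Q)b$.

Since $\|\phi(\hat\Sigma)\theta^*\|\le\|\theta^*\|$, the second block contributes $O(n^{-2})$ to the risk. Bounded convergence now gives $E\|\phi(\hat\Sigma)\theta^*\|_\Sigma^2\to\|Tb\|^2$. ∎

We now prove Theorem 5. For $\epsilon,\rho>0$ and $M\ge2\epsilon\rho^2$, take
$$Q=\epsilon\begin{pmatrix}1&\rho\\\rho&\rho^2\end{pmatrix},\qquad S=\begin{pmatrix}2\epsilon&0\\0&M\end{pmatrix}-Q\succcurlyeq0 .$$
With $q=\epsilon g(2\epsilon)\in(0,1/2]$, we have
$$T=\begin{pmatrix}1-q&\epsilon\rho g(M)\\q\rho&\phi(M)+\epsilon\rho^2g(M)\end{pmatrix},\qquad0\le\det T\le(1-q)T_{22}.$$

**The lower limit in (9) is zero.** Fix $\epsilon<\kappa/2$ with $\phi(\epsilon)>0$, and fix $\rho\le1$, so that $\|Q\|<\kappa$. Let $M\to\infty$ along a sequence with $M\phi(M)\to0$. Then $Mg(M)\to1$. For $b=M(-T_{12}/(1-q),\ 1)$, we have
$$\|Tb\|=\frac{M\det T}{1-q}\le MT_{22}\to\epsilon\rho^2 .$$
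The smaller eigenvalue of $S$ tends to $\epsilon$, and has an eigenvector $(1,(\epsilon\rho+o(1))/M)$. The inner product of this vector with $b$ tends to $-\epsilon\rho q/(1-q)$. Hence $\liminf\|\phi(S)b\|\ge\phi(\epsilon)\epsilon\rho q$. Lemma 3 gives $c(\phi,\kappa)\le\rho^2/(q\phi(\epsilon))^2$, and we let $\rho\to0$.

**The upper limit in (9) is infinite.** Take $\epsilon=1/2$ and $\rho^2=M\phi(M)$, with $M\ge1$ chosen so that $\rho\to\infty$. For $b=(1,-q\rho/T_{22})$, we have $\|Tb\|=\det T/T_{22}\le1$. Since $S\preccurlyeq MI$ and $T_{22}\le3\phi(M)/2$,
$$\|\phi(S)b\|\ge\phi(M)\|b\|\ge2q\rho/3\to\infty .$$
By Lemma 3, $c(\phi,\infty)=0$.

**Condition (9) holds.** The function $\phi/g$ is then continuous and positive, and equals $s\phi(s)/(1-\phi(s))$ for $s>0$. It therefore lies between two positive constants $\lambda_1\le\lambda_2$. As $\phi=(\phi/g)/(s+\phi/g)$,
$$\frac{\lambda_1}{s+\lambda_1}\le\phi(s)\le\frac{\lambda_2}{s+\lambda_1}.$$
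Let $A=\Sigma/\lambda_1$ and $P=E[\phi(\hat\Sigma)]$. By operator convexity of the inverse, $(A+I)^{-1}\preccurlyeq P\preccurlyeq I$.

Set $u=P\theta^*$ and $v=(A+I)^{-1}\theta^*$. The proof of Kahalé (2026, Lemma 6) shows that these bounds on $P$ imply $\|v\|_A\le2\|u\|_A$. For completeness, the operator $W=A+I-P^{-1}$ satisfies $0\preccurlyeq W\preccurlyeq A$ and $(A+I)(u-v)=Wu$, so
$$\|u-v\|_A^2\le\langle u-v,Wu\rangle\le\|u-v\|_A\|u\|_A .$$
We conclude that
$$\|\phi(\Sigma)\theta^*\|_\Sigma\le\frac{\lambda_2}{\lambda_1}\|v\|_\Sigma\le\frac{2\lambda_2}{\lambda_1}\|u\|_\Sigma\le\frac{2\lambda_2}{\lambda_1}E\|\phi(\hat\Sigma)\theta^*\|_\Sigma .$$
Hence $c(\phi,\infty)\ge(\lambda_1/(2\lambda_2))^2$. ∎
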